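# Which consensus weights give distributed stochastic optimization its optimal rate when links fail one way and in bursts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact convergence rate of the distributed stochastic gradient method with step size $\alpha_0/(k+1)$ and consensus weight $\beta_0/(k+1)^\nu$ over Markovian directed networks that are balanced only in the stationary mean. Over undirected i.i.d. networks, every $\nu\in[0,1/2]$ is known to give mean square error $O(1/k)$. We show that each Markovian network has a computable index $r\in\{1,2,\dots,\infty\}$ such that, for $0<\nu<1$ and nondegenerate strongly convex problems, the error is of exact order $k^{-1}+k^{-2r\nu}+k^{-2(1-\nu)}$. Hence, for finite $r$, the order-optimal exponents are precisely those in $[1/(2r),1/2]$, and $\nu=1/2$ is the only one that works on every network. For independent, statistically identical bursty links, the topology sets the index. It equals $2$ on every irregular graph. On a regular graph it equals the girth plus one, unless all nodes lie on equally many shortest cycles, in which case it is larger.

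## 1. Introduction

Wireless nodes that solve a common optimization problem must cope with lost packets. A packet may be lost in one direction while its counterpart arrives, and losses tend to come in bursts. The simplest response is for each node to average whatever it receives and then take a noisy gradient step.

Jakovetic, Bajovic, Sahu and Kar [1] studied this method over undirected i.i.d. networks. With consensus weights of order $k^{-\nu}$, they obtained the order-optimal mean square error (MSE) $O(1/k)$ for $\nu\in[0,1/2]$. Their proof is written for $\nu=1/2$, the choice that lets the nodes disagree the most. Their result gives no reason to prefer it to a constant weight. We ask whether there is such a reason: *which exponents $\nu$ remain order-optimal when links fail one way and in bursts?*

Our contributions are as follows.

- We prove matching upper and lower MSE bounds for every finite-state Markovian directed network whose stationary mean is balanced and connected. The order-optimal exponents form the interval $[1/(2r),1/2]$, where $r$ is an index of the network. For smaller positive exponents we find the leading term of the error, including its constant.
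- It follows that $\nu=1/2$ gives $O(1/k)$ on all these networks, with no acknowledgments, node identifiers or extra memory. Every other exponent in $(0,1)$ already fails on two nodes.
- We compute $r$ for independent links. Statistically identical links do not remove the bias. Its order is governed by the degrees and, on regular graphs, by the girth.

To place these results, we review three groups of papers.

The first group treats the plain method under a balance condition imposed at every step. References [1]–[4] use doubly stochastic weight matrices. Morral, Bianchi and Fort [5] allow row-stochastic matrices. They show that, for i.i.d. matrices, double stochasticity in the mean preserves the limit, and they prove a central limit theorem. Aghajan and Touri [6] and Li, Fu and Fu [7] allow dependent networks, but require the *conditional* mean given the past to be balanced. Independent bursty links violate this requirement. Every network in our model that satisfies it has $r=\infty$, so the lower endpoint $1/(2r)$ cannot be seen under these assumptions.

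The second group uses vanishing consensus weights to suppress communication noise. Huang, Dey, Nair and Manton [8] do so for consensus over Markovian networks. Reisizadeh, Touri and Mohajer [9] do so for strongly convex optimization, with rate $O(k^{-1/2})$. In our setting the received messages are exact, and the decay suppresses a bias.

The third group changes the algorithm. Robust gradient-push [10] attains $O(1/k)$ under a bound on consecutive losses, using out-degrees and running sums. The method of [11] uses node identifiers, $N$ extra variables per node, and deterministic connectivity windows. Our lower bounds concern the plain method only.

The closest technical precedent is the work of Huo, Chen and Xie [12], who expand the bias of constant step-size Markovian linear stochastic approximation as a power series. Lemma 3.5 below is an expansion of that kind. We also use the Poisson equation method [13] and a conditional form of absolute probability sequences [14]. To our knowledge, the exact interval of exponents and its dependence on the graph are new.

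**Paper organization.** Section 2 gives the model. Section 3 states and proves the results. Section 4 works out examples, and Section 5 concludes.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$-th coordinate vector, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. Matrices with $N$ columns act blockwise on stacked vectors in $\mathbb R^{Nm}$. For example, $\mathbf u\mathbf x=\sum_i u_i\mathbf x_i$ for a row vector $\mathbf u$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\boldsymbol\eta\|_{\mathbb E}=(\mathbb E\|\boldsymbol\eta\|^2)^{1/2}$. The letter $C$ denotes deterministic constants that do not depend on $k$ and may change between lines.

## 2. Model and algorithm

### A. Optimization and network models

There are $N\ge2$ nodes. They seek the minimizer $\mathbf x^\star$ of $f=\sum_i f_i$, where node $i$ knows only $f_i:\mathbb R^m\to\mathbb R$.

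**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$ everywhere, with $\mu>0$.

Put $F(\mathbf x)=\sum_if_i(\mathbf x_i)$. Let $\mathbf g$ stack the vectors $\mathbf g_i=\nabla f_i(\mathbf x^\star)$, so that $\mathbf J\mathbf g=0$.

The network is driven by a process $\omega(k)$, $k\ge-1$, on a finite set $S$. In state $s$, we set $a_{ij}(s)=1$ if node $i$ hears node $j\neq i$, and $a_{ij}(s)=0$ otherwise. The directed Laplacian is
$$\mathcal L(s)=\sum_{i\ne j}a_{ij}(s)\mathbf B_{ij},\qquad \mathbf B_{ij}=\mathbf e_i(\mathbf e_i-\mathbf e_j)^\top .$$

**Assumption 2.** The process $\omega$ is an irreducible aperiodic Markov chain with transition matrix $P$ and stationary law $\pi$. The mean $\overline{\mathcal L}=\sum_s\pi(s)\mathcal L(s)$ satisfies $\mathbf 1^\top\overline{\mathcal L}=0$, and its graph is connected.

Then $(\overline{\mathcal L}+\overline{\mathcal L}^\top)/2$ is the Laplacian of a connected weighted graph. Let $\lambda_*>0$ be its second smallest eigenvalue. The matrix $\overline{\mathcal L}+\mathbf J$ is invertible, because its symmetric part is positive definite.

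For a scalar- or matrix-valued function $\phi$ on $S$, let
$$(P\phi)(s)=\sum_{s'}P(s,s')\phi(s'),\qquad \Pi\phi=\sum_s\pi(s)\phi(s),\qquad R=\sum_{t\ge1}(P^t-\Pi).$$
The operator $R$ annihilates constants, and
$$\Pi R=0,\qquad P+PR=\Pi+R.\tag{1}$$
Define
$$\mathbf X_0=\mathcal L,\qquad \mathbf X_{n+1}=(R\mathbf X_n)\mathcal L,\qquad \mathbf M_n=\Pi\mathbf X_n .$$
Thus $\mathbf M_0=\overline{\mathcal L}$, and $\mathbf M_n\mathbf 1=0$ for all $n$. The **balance index** of the network is
$$r=\inf\{n\ge1:\mathbf 1^\top\mathbf M_n\ne0\}.$$
If $r<\infty$, let $\mathbf q\neq0$ be the unique row vector with
$$\mathbf q\overline{\mathcal L}=\frac{(-1)^{r+1}}{N}\mathbf 1^\top\mathbf M_r,\qquad \mathbf q\mathbf 1=0.\tag{2}$$
If $r=\infty$, set $\mathbf q=0$ and read $\beta^r$ as $0$.

The index is computable. The map $\phi\mapsto(R\phi)\mathcal L$ is linear on the $N|S|$-dimensional space of row-vector functions, so the Cayley–Hamilton theorem shows that $r<N|S|$ or $r=\infty$.

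If $\mathbf 1^\top P\mathcal L=0$, then $\mathbf 1^\top R\mathcal L=0$ and $r=\infty$. This covers undirected, i.i.d. and conditionally balanced networks.

### B. Gradient noise model and the algorithm

From deterministic initial points, the nodes run the recursion of [1]:
$$\mathbf x_i(k+1)=\mathbf x_i(k)-\beta_k\sum_{j\ne i}a_{ij}(\omega(k))\big(\mathbf x_i(k)-\mathbf x_j(k)\big)-\alpha_k\big(\nabla f_i(\mathbf x_i(k))+\mathbf v_i(k)\big).$$
With $\mathbf W_k=\mathbf I-\beta_k\mathcal L(\omega(k))$, this reads
$$\mathbf x(k+1)=\mathbf W_k\mathbf x(k)-\alpha_k\big(\nabla F(\mathbf x(k))+\mathbf v(k)\big).\tag{3}$$
The weights are $\alpha_k=\alpha_0/(k+1)$ and $\beta_k=\beta_0/(k+1)^\nu$. Let $\mathcal F_k$ be generated by $\omega(t)$ and $\mathbf v(t)$ for $t<k$.

**Assumption 3.** Almost surely, $\mathbb P(\omega(k)=s\mid\mathcal F_k)=P(\omega(k-1),s)$, and
$$\mathbb E[\mathbf v(k)\mid\mathcal F_k,\omega(k)]=0,\qquad \mathbb E[\|\mathbf v(k)\|^2\mid\mathcal F_k]\le C(1+\|\mathbf x(k)\|^2).$$

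As in [1], only second moments are needed. Unlike [1], we require the noise to be centered also given the current network state. This holds when data are sampled independently of the links.

### C. A wireless networking motivation

In the *independent link model*, each edge of a connected undirected graph $G$ carries two directed links. Each link $e=(i,j)$ has its own finite irreducible aperiodic chain, $a_e$ is a function of that chain, and the chains are independent. We assume that the stationary means satisfy $p_{ij}=p_{ji}>0$, so Assumption 2 holds. Define
$$\kappa_n(e)=\Pi[a_e\,R^na_e].$$
In particular, $\kappa_1(e)$ is the sum of the link's autocovariances over all positive lags.

The standard example is the two-state Gilbert–Elliott link, with on-probability $p\in(0,1)$ and lag-one correlation $\lambda\in(-1,1)$. For this link,
$$\kappa_n=p(1-p)\rho^n,\qquad \rho=\frac{\lambda}{1-\lambda}.$$

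Informally, a bursty link tends to be on just after it has already reduced the disagreement across it. It therefore acts like a link of weight smaller than $p$. Unequal losses of this kind unbalance the network.

## 3. Performance Analysis

### A. Statement of main results and auxiliary lemmas

Write
$$\mathcal E(k)=\sum_{i=1}^N\mathbb E\|\mathbf x_i(k)-\mathbf x^\star\|^2,\qquad \gamma=\min\{\tfrac12,\ r\nu,\ 1-\nu\},\qquad \mathbf H=\tfrac1N\nabla^2f(\mathbf x^\star).$$

**Theorem 3.1.** *Let Assumptions 1–3 hold, with $\alpha_0>1/(2\mu)$, $\beta_0>0$ and $0<\nu<1$.*

*(a) $\mathcal E(k)=O(k^{-2\gamma})$.*

*(b) If $r\nu<1/2$, then for every node $i$, in mean square,*
$$k^{r\nu}(\mathbf x_i(k)-\mathbf x^\star)\to\mathbf b:=-\alpha_0\beta_0^r(\alpha_0\mathbf H-r\nu\mathbf I)^{-1}\sum_jq_j\nabla f_j(\mathbf x^\star).$$

*(c) If $\mathbf g\ne0$, then $\liminf_k k^{2(1-\nu)}\mathcal E(k)>0$.*

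*(d) If $\gamma=1/2$ and $\liminf_k\mathbb E\|\sum_i\mathbf v_i(k)\|^2>0$, then $\liminf_k k\,\mathcal E(k)>0$.*

Call a problem *nondegenerate* if $\mathbf g\ne0$, the noise condition in (d) holds, and $\mathbf q\mathbf g\ne0$ when $r<\infty$. The costs $f_i(x)=\mu x^2/2+q_ix$ satisfy the last requirement.

**Corollary 3.2.** *For nondegenerate problems, $\mathcal E(k)=\Theta(k^{-2\gamma})$. An exponent $\nu\in(0,1)$ gives $\mathcal E(k)=O(1/k)$ for all problems on a given network if and only if*
$$\frac1{2r}\le\nu\le\frac12 .$$

The corollary follows directly from the theorem. Section 4 gives a network with $r=1$, so $\nu=1/2$ is the only universal choice. Constant weights are discussed at the end of Subsection 3-D.

The second theorem computes the index. In it, $\bar d$ and $\bar c$ denote averages over nodes.

**Theorem 3.3.** *Consider the independent link model.*

*(a) $r=1$ if and only if $\sum_j[\kappa_1(i,j)-\kappa_1(j,i)]\ne0$ for some node $i$, where $j$ ranges over the neighbors of $i$.*

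*Suppose further that all links follow the same model, with mean $p$ and constants $\kappa_n$.*

*(b) If the degrees $d_i$ are not all equal and $\kappa_2\neq0$, then $r=2$ and*
$$q_i=-\frac{\kappa_2}{N}(d_i-\bar d).$$

*(c) If $G$ is regular with finite girth $\ell$, then $r\ge\ell+1$. Let $c_i$ count the cycles of length $\ell$ through node $i$. Then $r=\ell+1$ if and only if $\kappa_{\ell+1}\ne0$ and the $c_i$ are not all equal. In that case,*
$$q_i=\frac{2p^{\ell-1}\kappa_{\ell+1}}{N}(c_i-\bar c).$$

*(d) If $G$ is vertex-transitive, then $r=\infty$.*

For Gilbert–Elliott links with $\lambda\ne0$, every $\kappa_n$ is nonzero. The interval of optimal exponents is then $[1/4,1/2]$ on every irregular graph. It is $[1/(2\ell+2),1/2]$ on every regular graph with unequal counts $c_i$.

**Proof strategy and auxiliary lemmas.** Recursion (3) does not preserve the plain average of the estimates, even in conditional expectation. We replace it by a weighted average, with weights depending on the network state, that the consensus step does preserve in conditional expectation. This average performs stochastic gradient descent with a bias of order $\beta_k^r$ (Subsection 3-B). The nodes differ from it by order $\alpha_k/\beta_k$ (Subsection 3-C). These two errors give the two endpoints (Subsection 3-D). Theorem 3.3 follows by comparing $G$ with its covering tree (Subsection 3-E).

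The first lemma is a standard variant of Chung's lemma [15].

**Lemma 3.4.** *Let $y_k\ge0$, and let $\epsilon_k\geq0$ be bounded. The recursions below need hold only for large $k$.*

*(a) Suppose $\varrho_k\in(0,1]$, $\sum_k\varrho_k=\infty$ and $y_{k+1}\le(1-\varrho_k)y_k+\varrho_k\epsilon_k$. Then $\limsup y_k\le\limsup\epsilon_k$. If the recursive inequality is reversed, then $\liminf y_k\ge\liminf\epsilon_k$.*

*(b) Suppose $0<\gamma<\mu\alpha_0$ and*
$$y_{k+1}^2\le\big[(1-\mu\alpha_k)y_k+\epsilon_kk^{-1-\gamma}\big]^2+\epsilon_k^2k^{-1-2\gamma}.$$
*Then $\limsup k^\gamma y_k\le C\limsup\epsilon_k$.*

*Proof.* (a) For any $y>\limsup\epsilon_k$, we eventually have $(y_{k+1}-y)_+\le(1-\varrho_k)(y_k-y)_+$. The reversed case is symmetric.

(b) Let $\theta=\mu\alpha_0-\gamma$ and $Y_k=k^{2\gamma}y_k^2$. The inequality $(a+b)^2\le(1+\theta/k)a^2+(1+k/\theta)b^2$ gives
$$Y_{k+1}\le\Big(1-\frac{\theta}{2k}\Big)Y_k+\frac{C\epsilon_k^2}{k}$$
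for large $k$. Now apply (a). ∎

**Lemma 3.5.** *There are $\beta_*>0$ and probability row vectors $\mathbf u^\beta(s)$, analytic in $\beta\in[0,\beta_*]$, such that $\mathbf u^0=\mathbf 1^\top/N$ and*
$$P\big[\mathbf u^\beta(\mathbf I-\beta\mathcal L)\big]=\mathbf u^\beta,\qquad \Pi\mathbf u^\beta=\frac{\mathbf 1^\top}{N}+\beta^r\mathbf q+O(\beta^{r+1}).\tag{4}$$

*Proof.* For small $\beta$, the series $\mathbf Y=\sum_{n\ge0}(-\beta)^n\mathbf X_n$ converges and satisfies $\mathbf Y=(\mathbf I-\beta R\mathbf Y)\mathcal L$. Put
$$\mathbf M=\Pi\mathbf Y,\qquad \bar{\mathbf u}=\tfrac1N\mathbf 1^\top(\mathbf M+\mathbf J)^{-1},\qquad \mathbf u^\beta=\bar{\mathbf u}(\mathbf I-\beta R\mathbf Y).$$
Since $(\mathbf M+\mathbf J)\mathbf 1=\mathbf 1$, we have $\bar{\mathbf u}\mathbf 1=1$, and hence $\bar{\mathbf u}\mathbf M=0$. Also $\mathbf u^\beta\mathbf 1=1$, $\Pi\mathbf u^\beta=\bar{\mathbf u}$ and $\mathbf u^\beta\mathcal L=\bar{\mathbf u}\mathbf Y$. By (1),
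$$P[\mathbf u^\beta(\mathbf I-\beta\mathcal L)]=\bar{\mathbf u}\big(\mathbf I-\beta(PR+P)\mathbf Y\big)=\mathbf u^\beta-\beta\bar{\mathbf u}\mathbf M=\mathbf u^\beta .$$
Next,
$$\bar{\mathbf u}-\tfrac1N\mathbf 1^\top=-\tfrac1N\mathbf 1^\top\mathbf M(\mathbf M+\mathbf J)^{-1}.$$
If $r=\infty$, the right side vanishes. Otherwise $\mathbf 1^\top\mathbf M=(-\beta)^r\mathbf 1^\top\mathbf M_r+O(\beta^{r+1})$, and (2) gives the stated expansion. Positivity of $\mathbf u^\beta$ for small $\beta$ follows by continuity. ∎

From here to the end of Subsection 3-D, we use the hypotheses of Theorem 3.1 and take $k\ge k_0$, with $k_0$ sufficiently large. Put $\mathbf Q=R(\mathcal L+\mathcal L^\top)$ and
$$\|\boldsymbol\eta\|_{(k)}^2=\mathbb E\big[\boldsymbol\eta^\top\big(\mathbf I-\beta_k\mathbf Q(\omega(k-1))\big)\boldsymbol\eta\big].$$
This is a norm on square-integrable random vectors. It is within a factor $1+O(\beta_k)$ of $\|\cdot\|_{\mathbb E}$.

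**Lemma 3.6.** *If $\boldsymbol\eta$ is square-integrable and $\mathcal F_k$-measurable, and $\mathbf J\boldsymbol\eta=0$, then*
$$\|(\mathbf I-\mathbf J)\mathbf W_k\boldsymbol\eta\|_{(k+1)}\le(1-\lambda_*\beta_k/2)\|\boldsymbol\eta\|_{(k)}.$$

*Proof.* Let $\boldsymbol\eta'=(\mathbf I-\mathbf J)\mathbf W_k\boldsymbol\eta$. Then $\|\boldsymbol\eta'\|\le\|\mathbf W_k\boldsymbol\eta\|$ and $\|\boldsymbol\eta'-\boldsymbol\eta\|\le C\beta_k\|\boldsymbol\eta\|$. Since $\beta_{k+1}/\beta_k\to1$,
$$\boldsymbol\eta'^\top\big(\mathbf I-\beta_{k+1}\mathbf Q(\omega(k))\big)\boldsymbol\eta'\le\|\boldsymbol\eta\|^2-\beta_k\boldsymbol\eta^\top(\mathcal L+\mathcal L^\top+\mathbf Q)(\omega(k))\,\boldsymbol\eta+o(\beta_k)\|\boldsymbol\eta\|^2,$$
with a deterministic $o(\beta_k)$. By (1), $P(\mathcal L+\mathcal L^\top+\mathbf Q)=\overline{\mathcal L}+\overline{\mathcal L}^\top+\mathbf Q$. Conditioning on $\mathcal F_k$ therefore gives
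$$\|\boldsymbol\eta'\|_{(k+1)}^2\le\|\boldsymbol\eta\|_{(k)}^2-(2\lambda_*-o(1))\beta_k\|\boldsymbol\eta\|_{\mathbb E}^2,$$
which implies the claim. ∎

### B. Mean square boundedness of the iterates

Let $\widetilde{\mathbf x}(k)=(\mathbf I-\mathbf J)\mathbf x(k)$ and $\delta_k=\alpha_k/\beta_k$. Define
$$\mathbf u_k=\mathbf u^{\beta_k}(\omega(k)),\qquad \hat{\mathbf u}_k=\mathbb E[\mathbf u_k\mid\mathcal F_k],\qquad \bar{\mathbf u}_k=\Pi\mathbf u^{\beta_k},\qquad \boldsymbol\psi^\beta=(R\mathbf u^\beta)\mathbf g.$$
The error of the weighted average, with a small correction, is the $\mathcal F_k$-measurable vector
$$\mathbf z(k)=\mathbf u_{k-1}\mathbf x(k)-\mathbf x^\star-\alpha_{k-1}\boldsymbol\psi^{\beta_{k-1}}(\omega(k-1)).$$
Because $\mathbf u_{k-1}$ is a probability vector,
$$\|\mathbf x_i(k)-\mathbf x^\star-\mathbf z(k)\|\le C(\|\widetilde{\mathbf x}(k)\|+\alpha_k).\tag{5}$$

**Lemma 3.7.** *We have*
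$$\mathbf z(k+1)=(\mathbf I-\alpha_k\mathbf H_k)\mathbf z(k)-\alpha_k\bar{\mathbf u}_k\mathbf g+\alpha_k\boldsymbol\epsilon(k)+\boldsymbol\xi(k),\tag{6}$$
*where $\mathbf H_k$ and $\boldsymbol\epsilon(k)$ are $\mathcal F_k$-measurable, $\mu\mathbf I\preceq\mathbf H_k\preceq L\mathbf I$, and $\mathbb E[\boldsymbol\xi(k)\mid\mathcal F_k]=0$. Moreover,*
$$\|\boldsymbol\epsilon(k)\|\le C(\|\widetilde{\mathbf x}(k)\|+\alpha_k),\tag{7}$$
$$\alpha_k\|\mathbf u_k\mathbf v(k)\|_{\mathbb E}\le\|\boldsymbol\xi(k)\|_{\mathbb E}\le C\beta_k\|\widetilde{\mathbf x}(k)\|_{\mathbb E}+C\alpha_k(1+\|\mathbf x(k)\|_{\mathbb E}).\tag{8}$$

*Proof.* Every iterate is square-integrable, by induction. Equations (4) and (1) give, respectively,
$$\mathbb E[\mathbf u_k\mathbf W_k\mid\mathcal F_k]=\mathbf u^{\beta_k}(\omega(k-1)),$$
$$\hat{\mathbf u}_k\mathbf g+\mathbb E[\boldsymbol\psi^{\beta_k}(\omega(k))\mid\mathcal F_k]=\bar{\mathbf u}_k\mathbf g+\boldsymbol\psi^{\beta_k}(\omega(k-1)).$$
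Assumption 3 gives $\mathbb E[\mathbf u_k\mathbf v(k)\mid\mathcal F_k]=0$. Hence
$$\begin{aligned}\mathbb E[\mathbf z(k+1)\mid\mathcal F_k]={}&\big[\mathbf u^{\beta_k}(\omega(k-1))\mathbf x(k)-\mathbf x^\star-\alpha_k\boldsymbol\psi^{\beta_k}(\omega(k-1))\big]\\&-\alpha_k\bar{\mathbf u}_k\mathbf g-\alpha_k\hat{\mathbf u}_k\big(\nabla F(\mathbf x(k))-\mathbf g\big).\end{aligned}$$
We have $|\beta_k-\beta_{k-1}|\le C/k$, and a difference of probability vectors annihilates $\mathbf 1$. The bracket therefore differs from $\mathbf z(k)$ by at most $C(k^{-1}\|\widetilde{\mathbf x}(k)\|+k^{-2})$.

Set
$$\mathbf H_{k,i}=\int_0^1\nabla^2f_i\big(\mathbf x^\star+t(\mathbf x_i(k)-\mathbf x^\star)\big)\,dt,\qquad \mathbf H_k=\sum_i\hat u_{k,i}\mathbf H_{k,i}.$$
Then $\hat{\mathbf u}_k(\nabla F(\mathbf x(k))-\mathbf g)=\sum_i\hat u_{k,i}\mathbf H_{k,i}(\mathbf x_i(k)-\mathbf x^\star)$. By (5), this differs from $\mathbf H_k\mathbf z(k)$ by at most $C(\|\widetilde{\mathbf x}(k)\|+\alpha_k)$. This proves (6) and (7), with $\boldsymbol\xi(k)=\mathbf z(k+1)-\mathbb E[\mathbf z(k+1)\mid\mathcal F_k]$.

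Finally, write $\boldsymbol\xi(k)=\boldsymbol\xi'(k)-\alpha_k\mathbf u_k\mathbf v(k)$. The vector $\boldsymbol\xi'(k)$ is determined by $\mathcal F_k$ and $\omega(k)$, so the two terms are orthogonal in mean square. The row vector $\mathbf u_k\mathbf W_k-\mathbf u^{\beta_k}(\omega(k-1))$ is $O(\beta_k)$ and annihilates $\mathbf 1$. Consequently,
$$\|\boldsymbol\xi'(k)\|\le C\beta_k\|\widetilde{\mathbf x}(k)\|+C\alpha_k(1+\|\mathbf x(k)\|),$$
and (8) follows. ∎

Since $\mathbf J\mathbf g=0$, Lemma 3.5 identifies the bias in (6):
$$\bar{\mathbf u}_k\mathbf g=\beta_k^r\,\mathbf q\mathbf g+O(\beta_k^{r+1}).\tag{9}$$

**Lemma 3.8.** *The sequence $\|\mathbf x(k)\|_{\mathbb E}$ is bounded.*

*Proof.* Put $Z_k=\|\mathbf z(k)\|_{\mathbb E}$, $T_k=\|\widetilde{\mathbf x}(k)\|_{(k)}$ and $A_k=\max\{1,Z_{k_0},\dots,Z_k\}$. By (5), $\|\mathbf x(k)\|_{\mathbb E}\le C(1+Z_k+T_k)$. Equation (3) gives
$$\widetilde{\mathbf x}(k+1)=(\mathbf I-\mathbf J)\mathbf W_k\widetilde{\mathbf x}(k)-\alpha_k(\mathbf I-\mathbf J)\big(\nabla F(\mathbf x(k))+\mathbf v(k)\big).\tag{10}$$
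Lemma 3.6 and $\alpha_k=o(\beta_k)$ then yield
$$T_{k+1}\le(1-\lambda_*\beta_k/3)T_k+C\beta_k\delta_kA_k .$$
Since $\nu<1$, we also have $\delta_{k+1}\ge(1-\lambda_*\beta_k/6)\delta_k$. Choose $K\ge\max\{6C/\lambda_*,\,T_{k_0}/\delta_{k_0}\}$. Induction gives
$$T_k\le KA_k\delta_k.\tag{11}$$
Insert this into (6)–(9), and use the orthogonality of $\boldsymbol\xi(k)$ to $\mathcal F_k$-measurable vectors:
$$Z_{k+1}^2\le\big[(1-\mu\alpha_k)Z_k+CA_kk^{-1-\gamma}\big]^2+CA_k^2k^{-2}.\tag{12}$$
Thus $A_{k+1}^2\le(1+Ck^{-1-\gamma})A_k^2$. As $\gamma>0$, the sequence $A_k$ is bounded. By (11), so is $T_k$. ∎

### C. Disagreement bounds

**Lemma 3.9.** *We have $\|\widetilde{\mathbf x}(k)\|_{\mathbb E}=O(\delta_k)$. If $\mathcal E(k)\to0$, then also*
$$\delta_k^{-1}\,\mathbb E\,\widetilde{\mathbf x}(k)\to-(\overline{\mathcal L}+\mathbf J)^{-1}\mathbf g.$$

*Proof.* The first claim is (11) with $A_k$ bounded. Together with (10), it gives $\|\widetilde{\mathbf x}(k+1)-\widetilde{\mathbf x}(k)\|_{\mathbb E}=O(\alpha_k)$.

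Let $\mathbf D=R\mathcal L$, and define
$$\mathbf m(k)=\mathbb E\,\widetilde{\mathbf x}(k)-\beta_k(\mathbf I-\mathbf J)\,\mathbb E[\mathbf D(\omega(k-1))\widetilde{\mathbf x}(k)].$$
Then $\mathbf J\mathbf m(k)=0$ and $\mathbf m(k)=\mathbb E\,\widetilde{\mathbf x}(k)+O(\alpha_k)$. The hypothesis gives $\mathbb E\nabla F(\mathbf x(k))\to\mathbf g$. By (10),
$$\mathbf m(k+1)=\mathbb E\,\widetilde{\mathbf x}(k)-\beta_k(\mathbf I-\mathbf J)\,\mathbb E[(\mathcal L+\mathbf D)(\omega(k))\widetilde{\mathbf x}(k)]-\alpha_k\mathbf g+o(\alpha_k).$$
Condition on $\mathcal F_k$ and use $P(\mathcal L+\mathbf D)=\overline{\mathcal L}+\mathbf D$. This gives
$$\mathbf m(k+1)=(\mathbf I-\beta_k\overline{\mathcal L})\mathbf m(k)-\alpha_k\mathbf g+o(\alpha_k).$$

The vector $\mathbf y=(\overline{\mathcal L}+\mathbf J)^{-1}\mathbf g$ satisfies $\mathbf J\mathbf y=0$ and $\overline{\mathcal L}\mathbf y=\mathbf g$. Put $\mathbf n(k)=\mathbf m(k)+\delta_k\mathbf y$. Since $\delta_{k+1}-\delta_k=o(\alpha_k)$,
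$$\mathbf n(k+1)=(\mathbf I-\beta_k\overline{\mathcal L})\mathbf n(k)+o(\alpha_k).$$
On the kernel of $\mathbf J$, the matrix $\mathbf I-\beta_k\overline{\mathcal L}$ has norm at most $1-\lambda_*\beta_k/2$. Therefore
$$\frac{\|\mathbf n(k+1)\|}{\delta_{k+1}}\le(1-\lambda_*\beta_k/3)\frac{\|\mathbf n(k)\|}{\delta_k}+o(\beta_k).$$
Lemma 3.4(a) completes the proof. ∎

### D. Proof of Theorem 3.1

*(a)* In (12), $A_k$ is bounded and $k^{-2}\le k^{-1-2\gamma}$. Since $\gamma\le1/2<\mu\alpha_0$, Lemma 3.4(b) gives $Z_k=O(k^{-\gamma})$. Now apply (5) and Lemma 3.9, noting that $\delta_k=O(k^{-\gamma})$.

*(b)* Here $\gamma=r\nu<1/2<1-\nu$. By part (a), $\mathbf x_i(k)\to\mathbf x^\star$ in probability. Also, $\hat{\mathbf u}_k\to\mathbf 1^\top/N$ uniformly. The Hessians are continuous and bounded, so $\mathbf H_k\to\mathbf H$ in mean square.

Put $\boldsymbol\zeta(k)=\mathbf z(k)-k^{-\gamma}\mathbf b$. Equations (6), (7) and (9) give
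$$\boldsymbol\zeta(k+1)=(\mathbf I-\alpha_k\mathbf H_k)\boldsymbol\zeta(k)+k^{-1-\gamma}\big[\gamma\mathbf b-\alpha_0\mathbf H\mathbf b-\alpha_0\beta_0^r\mathbf q\mathbf g\big]+\boldsymbol\epsilon'(k)+\boldsymbol\xi(k),$$
where $\boldsymbol\epsilon'(k)$ is $\mathcal F_k$-measurable and $\|\boldsymbol\epsilon'(k)\|_{\mathbb E}=o(k^{-1-\gamma})$. The bracket vanishes by the definition of $\mathbf b$. Moreover, $\|\boldsymbol\xi(k)\|_{\mathbb E}^2=O(k^{-2})=o(k^{-1-2\gamma})$.

Lemma 3.4(b), with $\epsilon_k\to0$, gives $\|\boldsymbol\zeta(k)\|_{\mathbb E}=o(k^{-\gamma})$. Since $\delta_k=o(k^{-\gamma})$, the claim follows from (5).

*(c)* We have $\mathcal E(k)\ge\|\mathbb E\,\widetilde{\mathbf x}(k)\|^2$. Apply part (a) and Lemma 3.9.

*(d)* Since $\mathbf u_k=\mathbf 1^\top/N+O(\beta_k)$, the lower bound in (8) gives $\|\boldsymbol\xi(k)\|_{\mathbb E}^2\ge2\sigma k^{-2}$ for some $\sigma>0$. Because $\gamma=1/2$,
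$$\|-\alpha_k\bar{\mathbf u}_k\mathbf g+\alpha_k\boldsymbol\epsilon(k)\|_{\mathbb E}\le Ck^{-3/2}.$$
Use $\|\mathbf a+\mathbf a'\|^2\ge(1-\vartheta)\|\mathbf a\|^2-\|\mathbf a'\|^2/\vartheta$ in (6), with $\vartheta=K/k$ and $K$ a large constant. We obtain
$$Z_{k+1}^2\ge(1-K/k)(1-L\alpha_k)^2Z_k^2+\sigma k^{-2}.$$
Thus $(k+1)Z_{k+1}^2\ge(1-C/k)kZ_k^2+\sigma/k$, and Lemma 3.4(a) gives $\liminf kZ_k^2>0$. The definition of $\mathbf z(k)$ gives $Z_k\le\mathcal E(k)^{1/2}+C\alpha_k$, which proves the claim. ∎

*Remark on constant weights.* The proof of Lemma 3.7 also applies when $\nu=0$ and $\beta_0\le\beta_*$. If $\mathcal E(k)\to0$, then $\mathbb E\mathbf z(k)\to0$, while (6) gives
$$\mathbb E\mathbf z(k+1)-\mathbb E\mathbf z(k)=-\alpha_k\big((\Pi\mathbf u^{\beta_0})\mathbf g+o(1)\big).$$
Since $\sum_k\alpha_k=\infty$, this forces $(\Pi\mathbf u^{\beta_0})\mathbf g=0$. By (4), if $\mathbf q\mathbf g\ne0$, the method therefore fails to converge to $\mathbf x^\star$ in mean square for every sufficiently small constant weight.

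### E. Proof of Theorem 3.3

**An expansion over words.** For a word of links $(e_0,\dots,e_n)$, define
$$\phi_0=a_{e_0},\qquad \phi_t=(R\phi_{t-1})a_{e_t},\qquad w(e_0,\dots,e_n)=\Pi\phi_n .$$
Then
$$\mathbf M_n=\sum w(e_0,\dots,e_n)\,\mathbf B_{e_0}\cdots\mathbf B_{e_n}.$$
When all links follow the same model, $w$ depends only on the *pattern* of equalities among the links of the word.

If a link $e$ occurs exactly once, then $a_e$ may be replaced by its mean in computing $w$. Indeed, the centered part produces a function whose stationary average over the state of $e$ is zero. By independence, this property survives applications of $R$ and multiplication by other link variables.

Since $R$ annihilates constants and $\Pi R=0$, we obtain two rules for $n\ge1$:

- **(W1)** $w=0$ unless both $e_0$ and $e_n$ occur at least twice.
- **(W2)** For identical links, if $e_0=e_n$ and there are no other equalities, then $w=p^{n-1}\kappa_n$.

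Call $i$ the *tail* and $j$ the *head* of the link $(i,j)$. The product $\mathbf B_{e_0}\cdots\mathbf B_{e_n}$ vanishes unless each step $t<n$ is of one of two types:

- a *stay*, where the tail of $e_{t+1}$ is the tail of $e_t$;
- a *move*, where the tail of $e_{t+1}$ is the head of $e_t$.

Call such words *admissible*. A stay contributes a factor $+1$ to the product, and a move contributes $-1$. Let $\Phi_n(e)$ be the sum of $(-1)^{\#\text{moves}}\,w$ over admissible words with $e_n=e$. Then
$$(\mathbf 1^\top\mathbf M_n)_i=\sum_{j\sim i}\big[\Phi_n(i,j)-\Phi_n(j,i)\big].\tag{13}$$
In particular, terms of $\Phi_n$ that are symmetric in $i$ and $j$ can be discarded.

**Proof of (a).** By (W1), only the word $(e,e)$ contributes to $\Phi_1(e)$. Hence $\Phi_1(e)=\kappa_1(e)$, and (13) gives the claim.

For the remaining parts, the links are identical. Thus $\overline{\mathcal L}=p\mathcal L_G$, where $\mathcal L_G$ is the Laplacian of $G$, and $\mathbf 1^\top\mathbf M_1=0$.

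**Proof of (b).** By (W1), the words contributing to $\Phi_2(e)$, for $e=(i,j)$, have the form $(e,e',e)$. The choice $e'=e$ contributes a constant. The other admissible choices are the $d_i-1$ remaining links with tail $i$, and the link $(j,i)$. Each has an even number of moves and weight $p\kappa_2$. Therefore
$$\Phi_2(i,j)=\text{const}+p\kappa_2d_i,\qquad \mathbf 1^\top\mathbf M_2=p\kappa_2\mathbf d^\top\mathcal L_G.$$
The last vector is nonzero, because $G$ is connected and $\mathbf d$ is not constant. Equation (2) gives $\mathbf q$.

**Proof of (c).** Let $G$ have degree $d$, and consider its covering by the $d$-regular tree. Fix a lift $\hat e$ of $e=(i,j)$. Lifting backwards gives a bijection between admissible words ending in $e$ and admissible tree words ending in $\hat e$. This bijection preserves moves and stays.

Let $\hat w$ be the weight of the lifted pattern. By the symmetry of the tree, the sum of $(-1)^{\#\text{moves}}\hat w$ does not depend on $e$. Hence
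$$\Phi_n(e)=\text{const}+\sum(-1)^{\#\text{moves}}(w-\hat w).\tag{14}$$
Only *exceptional* words contribute to this sum. These are words with $e_s=e_t$ but $\hat e_s\ne\hat e_t$ for some $s<t$. If the first or last link of a word occurs only once, then $w=\hat w=0$ by (W1), so we may ignore that word.

In an exceptional word, the tails of $\hat e_s$ and $\hat e_t$ are distinct lifts of one node. The tree path between them projects to a nonbacktracking closed walk, which has length at least $\ell$. The number of moves at steps $s,\dots,t-1$ is at least this length and has the same parity.

If $n\le\ell+1$, these moves must therefore follow the tree path exactly. They traverse a cycle of $G$ of length $\ell$ or $\ell+1$. Indeed, a further repeated node would split the walk into a closed walk of length at least $\ell$ and a loop, and $G$ has no loops.

Let $c_{ij}$ and $c'_{ij}$ count the cycles of lengths $\ell$ and $\ell+1$ containing the edge $\{i,j\}$. Both counts are symmetric.

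For $n<\ell$, there are no exceptional words. For $n=\ell$, an exceptional word goes once around a cycle starting with $e$ and then repeats $e$. These words contribute a fixed multiple of $c_{ij}$. Thus $\mathbf 1^\top\mathbf M_n=0$ for $n\le\ell$, and $r\ge\ell+1$.

For $n=\ell+1$, there are two cases.

*Case 1: every step is a move.* If the cycle has length $\ell+1$, then $(s,t)=(0,n)$. These words contribute a fixed multiple of $c'_{ij}$.

If the cycle has length $\ell$, then $(s,t)$ is $(0,\ell)$ or $(1,\ell+1)$. In the first situation, the only earlier link with the same tail as $e_{\ell+1}$ is $e_1$. In the second, the only later link with the same head as $e_0$ is $e_\ell$. Since both end links must be repeated, either situation forces $e_0=e_\ell$ and $e_1=e_{\ell+1}$. The word thus winds around one cycle, and these words contribute a fixed multiple of $c_{ij}$.

*Case 2: exactly one step is a stay.* The moves form an oriented $\ell$-cycle $(\tau_1,\dots,\tau_\ell)$ based at $i$. The word consists of this cycle, with one link $e'$ inserted after $h\in\{0,\dots,\ell\}$ of its links, followed by $e$. The tail of $e'$ is the node reached after those $h$ links.

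Suppose first that $\tau_1=e$. There are $c_{ij}$ such cycles. For each $h$, the link $e'$ is either the cycle's own link out of that node, or one of $d-1$ links that occur nowhere else in the word. The pattern and the lifted pattern depend only on $h$ and on this alternative. The contribution is again a fixed multiple of $c_{ij}$.

Suppose now that $\tau_1\ne e$. Since $e$ must be repeated, $e'=e$ and $h\in\{0,\ell\}$. For $h=\ell$, the two occurrences of $e$ have the same lift, so the word is not exceptional. For $h=0$, the word is
$$(e,\tau_1,\dots,\tau_\ell,e).$$
It has $\ell$ moves, $w=p^\ell\kappa_{\ell+1}$ by (W2), and $\hat w=0$ by (W1). There are $2c_i-c_{ij}$ such words.

Collecting the cases in (14),
$$\Phi_{\ell+1}(i,j)=2(-1)^\ell p^\ell\kappa_{\ell+1}\,c_i+\text{terms symmetric in }i,j .$$
By (13),
$$\mathbf 1^\top\mathbf M_{\ell+1}=2(-1)^\ell p^\ell\kappa_{\ell+1}\,\mathbf c^\top\mathcal L_G.$$
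This is nonzero exactly when $\kappa_{\ell+1}\ne0$ and $\mathbf c$ is not constant. Equation (2) then gives $\mathbf q$.

**Proof of (d).** The vector $\mathbf 1^\top\mathbf M_n$ is invariant under the automorphisms of $G$, so its entries are equal. They sum to zero, so they vanish. ∎

## 4. Worked examples

**Two nodes.** Let node 1 hear node 2 through a Gilbert–Elliott link with parameters $p$ and $\lambda>0$. Let the reverse link be independent and memoryless, with the same on-probability $p$. The mean Laplacian is symmetric. Nevertheless, Theorem 3.3(a) and (2) give
$$r=1,\qquad \mathbf q=\frac{(1-p)\rho}{4}(1,-1).$$
Take $f_1(x)=(x-1)^2/2$ and $f_2(x)=(x+1)^2/2$, so that $x^\star=0$. For $0<\nu<1/2$ and $\alpha_0>1/2$, Theorem 3.1(b) gives, in mean square,
$$k^\nu x_i(k)\to\frac{\alpha_0\beta_0(1-p)\rho}{2(\alpha_0-\nu)},\qquad i=1,2.$$
Both nodes lean toward the minimizer of the node with bursty reception. For $\nu>1/2$, Theorem 3.1(c) also rules out the rate $1/k$. Only $\nu=1/2$ attains it.

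**Identical links.** Now let all links be independent Gilbert–Elliott links with common parameters $p$ and $\lambda\ne0$. Form a cubic graph on eight nodes from two copies of $K_4$ minus an edge, by matching the degree-two nodes across the copies. Four nodes lie on two triangles each, and the other four lie on one. Theorem 3.3(c) gives $r=4$ and $q_i=\pm p^3(1-p)\rho^4/8$.

The table compares this graph with two others, for nondegenerate problems.

| Graph | $r$ | Order-optimal $\nu\in(0,1)$ | MSE at $\nu=1/10$ |
|---|---|---|---|
| Any irregular graph | $2$ | $[1/4,1/2]$ | $\Theta(k^{-2/5})$ |
| The cubic graph above | $4$ | $[1/8,1/2]$ | $\Theta(k^{-4/5})$ |
| The cube | $\infty$ | $(0,1/2]$ | $\Theta(k^{-1})$ |

The last two graphs have the same size, degree and link statistics, yet their convergence exponents differ. These statements are asymptotic. When $|\rho|$ is small or $r$ is large, the bias may dominate only after many iterations.

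Every integer $r\ge4$ occurs. A uniformly random cubic graph is connected with probability tending to one, and its counts of cycles of fixed lengths converge to independent Poisson variables with positive means [16]. Hence, for each $\ell\ge3$, some connected cubic graph has exactly one cycle of length $\ell$ and no shorter cycle. That graph has $r=\ell+1$.

## 5. Conclusion

When links fail one way and in bursts, the consensus weight controls two opposing errors: a bias of order $\beta_k^r$ and a disagreement of order $\alpha_k/\beta_k$. Both are at most the statistical error exactly when $1/(2r)\le\nu\le1/2$. The square-root decay analyzed in [1] is therefore the only exponent that is order-optimal on all Markovian networks balanced in the mean. For identical independent links, the degrees and the shortest cycles determine how much slower the decay may be. We have not determined $r$ for regular graphs that have equal shortest-cycle counts but are not vertex-transitive.
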